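# An elementary proof of the divergence of the BFGS and Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mascarenhas showed that the BFGS method and Newton's method can approach a cycle of non-critical points although the level sets are compact, the objective function is strictly convex along every search line, the line searches are exact and the Wolfe conditions hold. We give a short proof of this theorem that needs neither Whitney's extension theorem nor a computer. Our objective functions are $C^\infty$. For the BFGS method we cover every dimension $n\ge3$, with first Wolfe parameter up to $1/30$. For Newton's method we cover every $n\ge4$, every constant step size and all Wolfe parameters; as in the original example, the Hessians at the iterates are invertible but indefinite.

**Mathematical subject classification:** 90C53, 90C30, 65K05.

**Key words:** line search methods, BFGS, Newton's method, divergence.

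## 1 Introduction

A line search method tries to minimize a function $F:\mathbb R^n\to\mathbb R$ by moving along one line at a time. If $x_k$ are the iterates, $s_k=x_{k+1}-x_k$ and $g_k=\nabla F(x_k)$, then the methods considered here have the form

$$B_ks_k=-\alpha_kg_k,\tag{1}$$

with $B_k$ invertible and step sizes $\alpha_k>0$. Newton's method takes $B_k=\nabla^2F(x_k)$. The BFGS method starts from a symmetric positive definite matrix and updates it by

$$B_{k+1}=B_k-\frac{B_ks_ks_k^tB_k}{s_k^tB_ks_k}+\frac{y_ky_k^t}{s_k^ty_k},\qquad y_k=g_{k+1}-g_k.\tag{2}$$

Examples by Powell [8], Dai [1] and Mascarenhas [5] show that the BFGS method may cycle when $F$ is not convex. The main result of [6] is that both methods may cycle even if the level sets are compact and each step goes to the only local minimizer on its search line. The next definition lists the properties involved. Throughout, smooth means $C^\infty$.

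**Definition 1.** *Let $\sigma\in(0,1)$. A smooth function $F:\mathbb R^n\to\mathbb R$ and a sequence $\{x_k\}$ form a $\sigma$-example if, for all $k$,*

- (P1) *$s_k^tg_k<0$ and $s_k^tg_{k+1}=0$;*
- (P2) *$F(x_{k+1})-F(x_k)\le\sigma s_k^tg_k$;*
- (P3) *$s_k^t\nabla^2F(x_k+ts_k)s_k>0$ for all $t\in\mathbb R$;*

*and moreover*

- (P4) *$F(x)=K\|x\|^2+C$ outside some ball, for constants $K>0$ and $C$;*
- (P5) *as $q\to\infty$ the eight subsequences $x_{8q+j}$ converge to the eight vertices of a regular octagon, none of which is a critical point of $F$.*

Property (P2) is the first Wolfe condition, and it persists when $\sigma$ is decreased. Property (P1) says that the searches are exact, and it implies the second Wolfe condition $s_k^tg_{k+1}\ge\beta s_k^tg_k$ for every $\beta\in(0,1)$. By (P4) the level sets are compact, the Hessian is Lipschitz continuous and $F$ belongs to the class $\mathrm{LC}^2(\mathbb R^n)$ of [6].

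**Theorem 1.**

(a) *For all $n\ge4$, $\alpha>0$ and $\sigma\in(0,1)$ there is a $\sigma$-example in $\mathbb R^n$ generated by Newton's method with $\alpha_k=\alpha$ for all $k$. The matrices $\nabla^2F(x_k)$ are invertible and indefinite.*

(b) *For all $n\ge3$ there is a $\frac1{30}$-example in $\mathbb R^n$ generated by the BFGS method with symmetric positive definite matrices $B_k$.*

This contains the divergence theorem of [6]. There $n=6$, the objective functions have Lipschitz continuous second derivatives, and the BFGS example requires $\sigma<1-0.9^{3/11}\approx0.028$.

The dimension in (b) cannot be lowered. Powell [9] proved that, for a $C^2$ function of two variables with bounded level sets, the gradients generated by the DFP method are not bounded away from zero if each search finds the first local minimizer. By Dixon's theorem [4], the BFGS method generates the same points under this line search. We know of no earlier example as in (b) with $n=3$.

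The proof in [6] has two hard parts. One is an interpolation theory built on Whitney's extension theorem. The other is a system of polynomial equations, whose solution is validated by computer with hundreds of digits. The later example [7] achieves unit step sizes, in dimension nine, with tools of the same kind. Dai's example [2] is a polynomial in four variables, with unit step sizes and convexity along the search lines, but its level sets are unbounded. Diao [3] has a smooth planar example for arbitrary Wolfe parameters, in which the iterates go to infinity.

We use no result from these works in the proof of Theorem 1, but we borrow several ideas. Building the iterates from a rotation and a contraction, and writing $B_k$ as a sum of rank one matrices, are Mascarenhas's ideas [5, 6]. The octagon in $\mathbb R^3$, and with it the algebra of gradients and search directions in section 6, goes back to [5]. Lemma 2 is a smooth variant of [6, Lemma 10], and a convex penalty away from the cycle also appears in [6]. Local formulas at the iterates joined by bump functions are used in [3].

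Two observations make the proof short. The first is that the steps of the octagonal example can be stretched without changing its gradients or search directions, and this moves the search lines off the limit octagon. No polynomial system has to be solved. The second is that if an affine function $h$ measures this displacement, then adding $h$ times one bump function makes $F$ convex on all the search segments near a side of the octagon at once. Thus $F$ is a finite sum of elementary terms, and the general interpolation theorems of [6] are not needed.

We write $\mathbb R^n=\mathbb C\times\mathbb R^{n-2}$, with the Euclidean inner product, and $\omega=e^{i\pi/4}$. Both examples have iterates

$$x_k=Q^kX(\lambda^k),\tag{3}$$

where $Q$ is orthogonal, $\lambda\in(0,1)$ and $X$ is a curve. We set

$$S(z)=QX(\lambda z)-X(z),\qquad T(z)=Q^{-1}X(z/\lambda)-X(z),\tag{4}$$

so that $x_{k+1}-x_k=Q^kS(\lambda^k)$ and $x_{k-1}-x_k=Q^kT(\lambda^k)$. The function $F$ will be invariant under $Q$ and equal to an explicit polynomial $G$ near $X(0)$.

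Section 2 presents $X$ and $G$ for Newton's method, and section 3 isolates the properties we need from them. Sections 4 and 5 state how these properties lead to the Wolfe conditions and to convexity along the search lines. Section 6 treats the BFGS method. The statements of sections 4 and 5 are proved in the appendix.

## 2 Newton's method

Given $\alpha>0$ and $\sigma\in(0,1)$, fix $\lambda\in(0,1-\sigma)$. In $\mathbb C\times\mathbb R^2$ take

$$Q(u,v_1,v_2)=(\omega u,v_2,v_1),\qquad X(z)=(1,z,0).$$

We compute in the real affine coordinates $(\xi,\eta,v,w)$ given by

$$u=1+\xi(\omega-1)+\eta(\bar\omega-1),\qquad v_1=v,\qquad v_2=\lambda w.$$

This is legitimate because directional derivatives, Newton's equation and the inertia of the Hessian do not depend on the choice of affine coordinates. In these coordinates

$$X(z)=(0,0,z,0),\qquad S(z)=(1,0,-z,z),\qquad T(z)=(0,1,-z,z/\lambda^2).$$

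Consider the polynomial

$$G=(v+\alpha w)(1-\alpha\xi+\mu\eta)+w\eta+v\left((\alpha^2-\alpha/2)\xi^2+\kappa\xi\eta+N\eta^2\right),$$

where

$$\mu=1-\alpha/\lambda^2,\qquad\kappa=(1-2\alpha)\mu-1,\qquad N=1+\mu-(\alpha\mu+1)/\lambda^2.$$

Its first and second partial derivatives at $X(z)$ are

$$g=\begin{pmatrix}-\alpha z\\ \mu z\\ 1\\ \alpha\end{pmatrix},\qquad
H=\begin{pmatrix}(2\alpha^2-\alpha)z&\kappa z&-\alpha&-\alpha^2\\ \kappa z&2Nz&\mu&\alpha\mu+1\\ -\alpha&\mu&0&0\\ -\alpha^2&\alpha\mu+1&0&0\end{pmatrix}.$$

The off-diagonal $2\times2$ blocks of $H$ have determinant $-\alpha$, so $\det H=\alpha^2\ne0$. Since $H$ is invertible and has a zero on its diagonal, it is indefinite. Multiplying out gives Newton's equation

$$HS=-\alpha g\tag{5}$$

and the identities

$$g^tT=0,\quad G(X(z))=z,\quad g^tS=-z,\quad S^tHS=\alpha z,\quad T^tHT=2z.\tag{6}$$

The affine function $h=v+w$ equals $z$ on the line $X(z)+\mathbb RS(z)$. Also $g\ne0$ at $z=0$, and $G$ vanishes on the plane $v=w=0$. In the language of the next section, these facts and (6) say that $(Q,\lambda,X,h)$ is a spiral and that $G$ is a model for it with $a=b=1$.

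Let $F$ be the function given by Theorem 2 below. As $\sigma<1-\lambda$, Lemma 1 and Theorem 2 show that $F$ and the iterates (3) form a $\sigma$-example once finitely many iterates are discarded. By (5) and (8), $\nabla^2F(x_k)$ is invertible and indefinite and $\nabla^2F(x_k)s_k=-\alpha g_k$. This proves Theorem 1(a) for $n=4$. Larger $n$ are covered at the end of section 3.

## 3 Spirals and their models

The first definition describes the iterates.

**Definition 2.** *A spiral $(Q,\lambda,X,h)$ consists of*

1. *a map $Q(u,v)=(\omega u,Pv)$ of $\mathbb C\times\mathbb R^{n-2}$, with $P$ orthogonal and $P^2=I$;*
2. *a number $\lambda\in(0,1)$ and a smooth curve $X:\mathbb R\to\mathbb R^n$ such that $o=X(0)$ is a nonzero point of $\mathbb C\times\{0\}$;*
3. *an affine function $h:\mathbb R^n\to\mathbb R$ such that $h(X(z)+tS(z))=z$ for all $t,z\in\mathbb R$, with $S$ as in (4).*

We have $Q^8=I$, and the points $Q^jo$ are the vertices of a regular octagon. The two sides that meet at $o$ have directions $S(0)$ and $T(0)$. The second definition describes the objective function near $o$.

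**Definition 3.** *A smooth function $G:\mathbb R^n\to\mathbb R$ is a model for a spiral if*

- (M1) *$\nabla G(o)\ne0$, and $G$ vanishes on the lines $o+\mathbb RS(0)$ and $o+\mathbb RT(0)$;*
- (M2) *$\nabla G(X(z))^tT(z)=0$ for all $z$;*
- (M3) *there are positive constants $a,b,c_0,c_1$, with $(1-\lambda)a<b$, such that as $z\to0$*

$$\begin{aligned}G(X(z))&=az+O(z^2),& S(z)^t\nabla^2G(X(z))S(z)&=c_0z+O(z^2),\\ \nabla G(X(z))^tS(z)&=-bz+O(z^2),\quad& T(z)^t\nabla^2G(X(z))T(z)&=c_1z+O(z^2).\end{aligned}\tag{7}$$

*An extension of $G$ is a smooth function $F:\mathbb R^n\to\mathbb R$ such that $F\circ Q=F$ and $F=G$ in a neighborhood of $o$.*

Extra variables $y\in\mathbb R^m$ can be added freely. The data $Q\oplus I$, $\lambda$, $(X,0)$ and $h(x)$ form a spiral in $\mathbb R^{n+m}$, and $G(x)+\|y\|^2$ is a model for it with the same constants. The steps and gradients gain zero entries, and the Hessians gain the block $2I$. Newton's equation is therefore preserved, and so are (1) and (2) if $B_k$ is replaced by $B_k\oplus I$. Hence it suffices to construct each example in its lowest dimension.

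## 4 The Wolfe conditions

Three of the five properties in Definition 1 depend only on the model.

**Lemma 1.** *Let $F$ be an extension of a model $G$, let $x_k$ be given by (3) and let $0<\sigma<(1-\lambda)a/b$. Then* (P5) *holds. For all large $k$,* (P1) *and* (P2) *hold and*

$$g_k=Q^k\nabla G(X(\lambda^k)),\qquad\nabla^2F(x_k)=Q^k\nabla^2G(X(\lambda^k))Q^{-k}.\tag{8}$$

## 5 Convexity along the search lines

The other two properties are obtained by choosing the extension well.

**Theorem 2.** *Every model for a spiral has an extension $F$ that satisfies* (P4), *and satisfies* (P3) *for all large $k$, with $x_k$ given by (3).*

To build an example for a given method it is thus enough to find a spiral and a model for which (3) and (8) obey the equations of the method. We then start the method at a large index $k_0$ and renumber the iterates.

## 6 The BFGS method

**The spiral.** In $\mathbb C\times\mathbb R$ take $Q(u,v)=(\omega u,-v)$, $\lambda=1/\sqrt2$ and

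$$X(z)=\left(u_0+(6+2i)z,\ \frac z{1+\lambda}+\frac23z^2\right),\qquad u_0=\frac{-4+2i}{\omega-1}.$$

Let $p=\lambda\omega=(1+i)/2$. Since $(6+2i)(p-1)=-4+2i$ and $1+\lambda^2=3/2$,

$$S(z)=(1+z)(-4+2i,\,-z),\qquad T(0)=-Q^{-1}S(0)=\lambda(2-6i,\,0).\tag{9}$$

The factor $1+z$ is the stretching mentioned in the introduction. Without it, steps $k$ and $k+8$ would cross the plane $v=0$ at the same point. That is incompatible with (P1) and (P3), which make $F$ strictly decreasing along the polygonal path through the iterates.

Write $u=u_0+u_1+iu_2$ with $u_1,u_2$ real, and define

$$\xi=\frac{3u_1+u_2}{20},\qquad\eta=\frac{u_1+2u_2}{10},\qquad\zeta=(1+\lambda)\left(v-\frac23\xi\eta\right).$$

At $X(z)$ we have $\xi=\eta=\zeta=z$. By (9), $\eta$ is constant in the direction $S(z)$ and $\xi$ is constant in the direction $T(0)$. In particular $(Q,\lambda,X,\eta)$ is a spiral.

**The model.** We claim that, for $N$ large,

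$$G=v+3\xi\eta+5(\xi-\eta)\zeta+Nv(\xi-\eta)^2$$

is a model. Its differential at $X(z)$ is

$$dv+3z(d\xi+d\eta)+5z(d\xi-d\eta)=dv+z\,du_1,$$

so $\nabla G(X(z))=(z,1)\in\mathbb C\times\mathbb R$. On both lines in (M1) we have $v=\xi\eta=0$, hence $\zeta=0$ and $G=0$. This proves (M1).

Since $Q^j\nabla G(X(\lambda^jz))=(p^jz,(-1)^j)$, equation (9) gives

$$\begin{aligned}S(z)^tQ^j\nabla G(X(\lambda^jz))&=z(1+z)\left(\operatorname{Re}\big((-4-2i)p^j\big)-(-1)^j\right)\\&=\begin{cases}-5z(1+z)&\text{if }j=0,\\0&\text{if }j=1,2.\end{cases}\end{aligned}\tag{10}$$

The case $j=1$ is (M2), because $T(\lambda z)=-Q^{-1}S(z)$. The case $j=0$ gives $b=5$. From $G(X(z))=z/(1+\lambda)+O(z^2)$ we get $a=1/(1+\lambda)$. Therefore

$$\frac1{30}<\frac{(1-\lambda)a}{b}=\frac{3-2\sqrt2}5<1,\tag{11}$$

where the first inequality amounts to $288<289$.

The two second derivatives in (7) are smooth in $z$ and vanish at $z=0$ by (M1). So they have the form (7) for some real $c_0$ and $c_1$. The second differential of $Nv(\xi-\eta)^2$ at $X(z)$ is $2Nv(d\xi-d\eta)^2$, and $d\xi-d\eta$ takes the value $-1/2$ on $S(0)$ and $\lambda$ on $T(0)$. This term thus contributes $Na/2$ to $c_0$ and $Na$ to $c_1$. The other terms do not depend on $N$, so $c_0,c_1>0$ for $N$ large. This proves the claim.

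Let $F$ be given by Theorem 2. By Lemma 1 and (11), there is $k_0$ such that $F$ and $\{x_k\}_{k\ge k_0}$ form a $\frac1{30}$-example, with

$$g_k=\big(p^k,(-1)^k\big).$$

**The matrices.** Put $\tau_k=5\lambda^k(1+\lambda^k)>0$ for $k\in\mathbb Z$. Both $p$ and $-1$ are roots of $2r^3=r-1$. This and (10) show that, for $k\ge k_0$,

$$s_k^tg_k=-\tau_k,\qquad s_k^tg_{k+1}=s_k^tg_{k+2}=0,\qquad y_k=2g_{k+3}.\tag{12}$$

The vectors $g_k,g_{k+1},g_{k+2}$ are linearly independent: multiplying a vanishing linear combination by $s_k^t$, $s_{k+1}^t$ and $s_{k+2}^t$ in turn shows that its coefficients are zero. Hence

$$B_k=\frac{4g_kg_k^t}{\tau_{k-3}}+\frac{4g_{k+1}g_{k+1}^t}{\tau_{k-2}}+\frac{4g_{k+2}g_{k+2}^t}{\tau_{k-1}}$$

is symmetric positive definite. By (12), equation (1) holds with $\alpha_k=4\tau_k/\tau_{k-3}>0$. Moreover $s_k^ty_k=s_k^tg_{k+1}-s_k^tg_k=\tau_k$, and so

$$\frac{B_ks_ks_k^tB_k}{s_k^tB_ks_k}=\frac{4g_kg_k^t}{\tau_{k-3}},\qquad\frac{y_ky_k^t}{s_k^ty_k}=\frac{4g_{k+3}g_{k+3}^t}{\tau_k}.$$

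The update (2) therefore removes the first term of $B_k$ and adds the last term of $B_{k+1}$. Thus the BFGS method with exact line searches, started at $x_{k_0}$ with the matrix $B_{k_0}$, generates our iterates. This proves Theorem 1(b).

## 7 Appendix

It remains to prove Theorem 2 and Lemma 1. We need one fact about functions of a single variable, which is proved last.

**Lemma 2.** *Let $\gamma:\mathbb R\to\mathbb R$ be smooth, with $\gamma''(0)>0$, $\gamma''(1)>0$ and $\gamma'(0)<\gamma(1)-\gamma(0)<\gamma'(1)$. Then there is a smooth $\psi:\mathbb R\to\mathbb R$, with compact support in $(0,1)$, such that $(\gamma+\psi)''>0$ on $[0,1]$.*

**Proof of Theorem 2.** Let $Y(t,z)=X(z)+tS(z)$. By (3) and (4),

$$x_k+ts_k=Q^kY(t,\lambda^k),\qquad Q^{-1}Y(t,z)=X(\lambda z)+(1-t)T(\lambda z).\tag{13}$$

By the first identity, it suffices to find an extension $F$ satisfying (P4) and

$$\partial_t^2\,F(Y(t,z))>0\quad\text{for all }t\in\mathbb R\text{ and all small }z>0.\tag{14}$$

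Let $E_0=\{Y(t,0):0\le t\le1\}$ and $E_j=Q^jE_0$. These are the sides of the octagon, and $E_7$ and $E_0$ meet at $o$.

*Step 1: the vertices.* Take a smooth compactly supported function $\chi$ that equals $1$ near $o$ and whose support misses $E_1,\dots,E_6$. Set

$$F_1=\sum_{j=0}^7(\chi G)\circ Q^j.$$

The support of $\chi$ contains no vertex other than $o$, so $F_1$ is an extension of $G$. By (13), for small $z$,

$$F_1(Y(t,z))=\begin{cases}G\big(X(z)+tS(z)\big)&\text{for }t\text{ near }0,\\ G\big(X(\lambda z)+(1-t)T(\lambda z)\big)&\text{for }t\text{ near }1.\end{cases}\tag{15}$$

By (M1), $\chi G$ vanishes on all eight sides, and hence so does $F_1$. Together with (15) and (M1), this shows that $F_1(Y(t,0))=0$ for $t$ in a neighborhood of $[0,1]$.

Define $\gamma(t)=\partial_zF_1(Y(t,z))\big|_{z=0}$. Differentiating (15) and using (M2) and (7), we find

$$\gamma(0)=a,\quad\gamma'(0)=-b,\quad\gamma''(0)=c_0,\qquad\gamma(1)=\lambda a,\quad\gamma'(1)=0,\quad\gamma''(1)=\lambda c_1.$$

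Since $-b<(\lambda-1)a<0$, Lemma 2 applies and yields a function $\psi$.

*Step 2: the sides.* Each $x\in\mathbb R^n$ is uniquely of the form $Y(t,0)+y$ with $y\perp S(0)$. Put $\Psi(x)=\psi(t)\rho(y)$, where $\rho$ is smooth, $\rho(0)=1$ and $\rho$ is supported in a small ball. As $\psi$ has compact support in $(0,1)$, we can take this ball so small that the support of $\Psi$ misses $E_1,\dots,E_7$. Set

$$F_2=F_1+\sum_{j=0}^7(h\Psi)\circ Q^j.$$

The terms with $j\ne0$ vanish near $E_0$, and the term with $j=0$ vanishes near $o\in E_7$. So $F_2$ is a compactly supported extension of $G$. Since $h(Y(t,z))=z$, the function $\Phi=F_2\circ Y$ satisfies

$$\Phi(t,z)=F_1(Y(t,z))+z\Psi(Y(t,z))$$

in a neighborhood of $[0,1]\times\{0\}$. Thus $\Phi(t,0)=0$ and $\partial_z\Phi(t,0)=\gamma(t)+\psi(t)$ for $t$ near $[0,1]$.

Because $(\gamma+\psi)''>0$ on $[0,1]$, compactness gives $\delta>0$ such that $\partial_t^2\Phi(t,0)=0$ and $\partial_z\partial_t^2\Phi(t,z)>0$ for $t\in[-\delta,1+\delta]$ and $z\in[0,\delta]$. Integrating in $z$, we get

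$$\partial_t^2\Phi(t,z)>0\quad\text{for }-\delta\le t\le1+\delta\text{ and }0<z\le\delta.\tag{16}$$

*Step 3: the rest of the lines.* The function $\|Y(t,0)\|^2$ is strictly convex and equals $\|o\|^2$ at $t=0$ and $t=1$. So there are radii $r$ and $R$ with

$$\|o\|<r<R<\min\{\|Y(-\delta,0)\|,\ \|Y(1+\delta,0)\|\}.$$

For small $z$ the ball $\|x\|\le R$ contains $Y(0,z)$ but neither $Y(-\delta,z)$ nor $Y(1+\delta,z)$. As the ball is convex, for such $z$

$$\|Y(t,z)\|>R\quad\text{for all }t\notin[-\delta,1+\delta].\tag{17}$$

Let $\theta$ be a smooth convex function with $\theta=0$ on $(-\infty,r^2]$ and $\theta'=1$ on $[R^2,\infty)$. Take $K$ with $2K>\sup\|\nabla^2F_2\|$ and set

$$F(x)=F_2(x)+K\theta(\|x\|^2).$$

The added term is invariant under $Q$ and vanishes near $o$, so $F$ is an extension of $G$. It satisfies (P4) because $F_2$ has compact support.

The added term is also convex, since $\theta$ is convex and nondecreasing. So (16) gives (14) for $t\in[-\delta,1+\delta]$. For $\|x\|>R$ the matrix $\nabla^2F=\nabla^2F_2+2KI$ is positive definite, and $S(z)\ne0$ for small $z$. So (17) gives (14) for the remaining $t$. $\square$

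**Proof of Lemma 1.** Since $X(\lambda^k)\to o$, for large $k$ we have $F=G\circ Q^{-k}$ near $x_k$. This gives (8) and $F(x_k)=G(X(\lambda^k))$. Also $x_{8q+j}\to Q^jo$ and $\nabla F(Q^jo)=Q^j\nabla G(o)\ne0$, which is (P5).

Next, $s_k=Q^kS(\lambda^k)=-Q^{k+1}T(\lambda^{k+1})$. So for large $k$, (M2) gives $s_k^tg_{k+1}=0$, and (7) gives

$$s_k^tg_k=-b\lambda^k+O(\lambda^{2k}),$$

$$F(x_{k+1})-F(x_k)-\sigma s_k^tg_k=\big(\sigma b-(1-\lambda)a\big)\lambda^k+O(\lambda^{2k}).$$

Both expressions are negative for large $k$, which proves (P1) and (P2). $\square$

**Proof of Lemma 2.** Integration by parts turns the hypothesis on $\gamma'$ into

$$\int_0^1(1-t)\gamma''\,dt>0\qquad\text{and}\qquad\int_0^1t\gamma''\,dt>0.$$

Let $\phi:[0,1]\to[0,1]$ be smooth, equal to $1$ near both endpoints and equal to $0$ on $[\epsilon,1-\epsilon]$. For small $\epsilon>0$ the function $m_0=\phi\gamma''+(1-\phi)\epsilon$ is positive and has integral $O(\epsilon)$. So we can fix $\epsilon$ such that, in addition,

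$$A=\int_0^1(1-t)(\gamma''-m_0)\,dt>0\qquad\text{and}\qquad B=\int_0^1t(\gamma''-m_0)\,dt>0.$$

Let $m_1\ge0$ be a smooth function with compact support in $(0,1)$, symmetric about $B/(A+B)$ and with integral $A+B$. Then $m=m_0+m_1-\gamma''$ has compact support in $(0,1)$, and $\int_0^1m\,dt=\int_0^1tm\,dt=0$. Extend $m$ by zero and put

$$\psi(t)=\int_0^t(t-s)m(s)\,ds.$$

The two vanishing integrals show that $\psi$ has compact support in $(0,1)$. Finally, $(\gamma+\psi)''=m_0+m_1>0$ on $[0,1]$. $\square$
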